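\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\Sym}{Sym}

\title{\bfseries Can a Better Loss Stop Hallucinations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
The conditional mean of a multimodal target can miss every mode. We ask whether another loss, a wider output, or a better decoder removes this failure, and we find the exact cost of removing it. For targets with $N$ Gaussian modes in $\R^d$, every continuous estimator and every regular loss with fewer than $Nd$ outputs has worst-case hallucination probability one, whatever decoder follows it. When the latent states occupy large disjoint regions, a worst-case probability of at most $1-1/r$, for an integer $r$, is attainable if and only if there are at least $Nd-1+\lceil N/r\rceil$ outputs. A quadratic loss on suitable features attains this bound for all $N$, $d$ and $r$.

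\tableofcontents

\section{Introduction}

A generative model \emph{hallucinates} when its output fits none of the valid answers to its input. \citet{liu2025} make this precise through latent states: an output $\delta$-hallucinates if its conditional density is at most $\delta$ under each state. They show that the minimizer of the quadratic loss can $\delta$-hallucinate, because an average of modes need not be near a mode. They ask for tighter probability bounds, and they ask how the rate depends on the loss.

These questions decide whether the phenomenon belongs to estimation in general or only to averaging. The median of a discrete distribution on the line can always be chosen in its support. Moreover, a modern model rarely emits its estimate directly. It computes a vector in $\R^m$ and passes it to a sampler, which may be random and discontinuous. An obstruction to valid generation must therefore survive a change of loss, of dimension, and of decoder.

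We prove such an obstruction and match it with a construction. Let $H(m)$ be the least worst-case hallucination probability attainable with an $m$-dimensional estimate. Suppose there are $N$ latent states whose Gaussian means range over large disjoint regions of $\R^d$. Our main result is that, for every integer $r\ge1$,
\begin{equation}\label{eq:main}
H(m)\le 1-\frac1r
\quad\Longleftrightarrow\quad
m\ge Nd-1+\Big\lceil\frac Nr\Big\rceil .
\end{equation}
One valid answer consists of $d$ numbers, and the entire target distribution has $Nd+N-1$ parameters. By \eqref{eq:main}, guaranteeing one valid answer takes as many dimensions as describing the entire distribution. Guaranteeing it with probability just one percent saves at most $N-1$ of them.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A Lower Bound Across Losses and Decoders.} For each estimator we find finitely many targets that share an estimate but have few valid answers in common (Theorem~\ref{thm:collision}). The result covers continuous networks, and regular losses: those that are convex or have unique minimizers, under standard continuity and growth conditions.
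\item \textbf{The Exact Dimension Law.} We prove \eqref{eq:main} for all $N,d,r$ (Theorem~\ref{thm:law}). A quadratic loss on polynomial features attains it, so no other regular loss saves even one dimension.
\item \textbf{Unrestricted Means.} When the means are arbitrary, $H(m)=1$ exactly when $m<Nd$ (Theorem~\ref{thm:threshold}). We also compute $H(m)$ on infinite families of parameters above this threshold, using only equally weighted and well-separated modes for the lower bound (Theorem~\ref{thm:overlap}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:def} defines $H(m)$. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:exact} shows that it is sharp. All proofs are in Appendix~\ref{app}.

\section{Related Work}

Statistical accounts trace hallucination to rare facts \citep{kalai2024} or to limited memory for facts \citep{guo2026}. Our targets are known exactly, so neither mechanism is present. Mode averaging is the subject of \citet{liu2025}, our starting point, and of later work on point estimates \citep{baattrup2026,saoud2026}. \citet{aithal2024} study mode interpolation in diffusion models. These works concern particular objectives or samplers, whereas we optimize over both.

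Property elicitation asks which statistics minimize a loss. The mode is not elicitable \citep{heinrich2014}, and the obstruction persists for indirect elicitation under an identifiability assumption \citep{dearborn2020}. Avoiding hallucination is a weaker goal, since any mode will do and success may be occasional. The closest dimension bounds concern exact recovery. For signed measures with $N$ atoms in $\R^d$, \citet{amir2023} show that injectivity needs $N(d+1)$ continuous moments and that $2N(d+1)+1$ suffice. \citet{assadi2020} observe that a deterministic nonadaptive linear scheme that always finds one support element of a nonnegative vector can recover that vector. Such statements do not constrain a decoder that only has to come near one atom with small probability.

Our lower bound uses the theorem of \citet{dold1983} and the constraint method of \citet{bfz2014}. The dimension count for configurations with bounded coincidences goes back to \citet{cohen1976}; see also \citet{kv2011}. We borrow from \citet{frick2020} the idea of taking a large prime and letting the objects in an orbit overlap, though we use none of their results. The central point theorem of \citet{karasev2012} is a relative of our bound in which the modes cannot move. The new step is to turn configurations in $\R^{d+1}$ into weighted modes in $\R^d$ without loss in the dimension count. Multiplicity theorems for finite complexes depend on prime powers \citep{mw2015,aks2019}, but \eqref{eq:main} has no arithmetic condition. Theorem~\ref{thm:overlap} combines a standard general position argument with characteristic classes, in the tradition of \citet{chisholm1979} and \citet{bk2016}, and uses the invariants of \citet{mui1975}.

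\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $a_+=\max(a,0)$. The set of probability vectors in $\R^N$ is $\Delta_N$, and $\Z_q$ is the cyclic group of order $q$. Throughout, $N,d\ge1$.

\paragraph{Targets.}
An input $X$ has a target output $A(X)\in\R^d$ and a latent variable $Z$ with states $Z_1,\dots,Z_N$. As in the constructions of \citet{liu2025}, the conditional laws are Gaussian.

\begin{definition}[Target Family]
Fix regions $\Omega_1,\dots,\Omega_N\subseteq\R^d$. A \emph{target} is a point $\tau=(p,\mu_1,\dots,\mu_N)$ of $\cT=\Delta_N\times\Omega_1\times\dots\times\Omega_N$. Under $\tau$, the state $Z_i$ has probability $p_i$, and given this state $A(X)$ has law $\mathcal N(\mu_i,I_d)$. The family is
\begin{itemize}
\item \emph{separated with radius $R$} if the $\Omega_i$ are pairwise disjoint compact sets, each containing a closed ball of radius $R$;
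\item \emph{unrestricted} if every $\Omega_i$ equals $\R^d$.
\end{itemize}
\end{definition}

A separated family models known categories, such as cats and dogs. The input determines which categories are appropriate and what is wanted within each. It may exclude a category by setting $p_i=0$.

\paragraph{Losses.}
A loss need not compare its prediction with the output in the same space.

\begin{definition}[Regular Loss]
A loss of dimension $m$ is a function $L:\mathcal U\times\R^d\to\R$, where $\mathcal U\subseteq\R^m$ is closed and nonempty. Its risk is $\ell(u,\tau)=\E_\tau L(u,A(X))$. The loss is \emph{regular} if
\begin{enumerate}
\item $\ell$ is finite and jointly continuous, and $\ell(u,\tau)\to\infty$ as $|u|\to\infty$ in $\mathcal U$, uniformly on compact sets of targets; and
\item either each $\ell(\cdot,\tau)$ has a unique minimizer, or $\mathcal U$ and each $\ell(\cdot,\tau)$ are convex.
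\end{enumerate}
\end{definition}

Examples include absolute and quantile losses, and the cross-entropy of a softmax head on a quantized output with hidden state in a ball. The \emph{quadratic feature loss} $|u-\phi(y)|^2$ is regular when the coordinates of $\phi:\R^d\to\R^m$ are polynomials or exponentials of affine functions. Its minimizer is $\E_\tau\phi(A(X))$.

\section{Minimax $\delta$-Hallucination Rate}\label{sec:def}

Fix $0<\delta<(2\pi)^{-d/2}$, since for larger $\delta$ every output hallucinates. Define $\rho>0$ by $(2\pi)^{-d/2}e^{-\rho^2/2}=\delta$. The density of $\mathcal N(\mu,I_d)$ exceeds $\delta$ exactly on the open ball of radius $\rho$ about $\mu$.

\begin{definition}[$\delta$-Hallucination; \citealp{liu2025}]
An output $y$ \emph{$\delta$-hallucinates} for $\tau$ if it lies outside the plausible set
\[
U(\tau)=\{y\in\R^d:\ |y-\mu_i|<\rho\text{ for some $i$ with }p_i>0\}.
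\]
\end{definition}

\begin{definition}[Estimators, Decoders and Minimax Rate]
A \emph{continuous estimator} of dimension $m$ is a continuous map $F:\cT\to\R^m$ that depends on $\tau$ only through the law of $A(X)$. Its estimate for $\tau$ is $F(\tau)$. A regular loss is also an estimator, whose estimates for $\tau$ are all minimizers of $\ell(\cdot,\tau)$. A \emph{decoder} $G$ assigns a probability measure $G(u)$ on $\R^d$ to each $u\in\R^m$, with no restriction. We set
\[
H(m)=\inf_{\text{estimator},\,G}\ \sup_{\tau\in\cT}\ \sup_{u\text{ an estimate for }\tau}\ \Pr_{y\sim G(u)}[\,y\notin U(\tau)\,],
\]
where the infimum includes estimators of dimension $m$ of both kinds.
\end{definition}

\begin{remark}
The optimal estimator of \citet{liu2025} is the case $m=d$, $L(u,y)=|u-y|^2$, with the decoder that outputs $u$.
\end{remark}

\section{Other Losses Still Hallucinate}\label{sec:lower}

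A decoder can round an estimate to a mode, so it is not enough to show that some estimate lies between modes. We show instead that one estimate must serve many incompatible targets.

\begin{theorem}[Indistinguishable Targets]\label{thm:collision}
Let $q$ be a prime and let $1\le k<q$ be an integer with
\begin{equation}\label{eq:cond}
(q-1)(m-Nd+1)<Nk .
\end{equation}
Suppose $\Omega_1,\dots,\Omega_N$ contain pairwise disjoint closed balls of radius $(3q+1)\rho$, one in each. For every continuous map $F:\cT\to\R^m$ there are targets $\tau_1,\dots,\tau_q$, with means in these balls, such that
\begin{enumerate}
\item $F(\tau_1)=\dots=F(\tau_q)$;
\item every $y\in\R^d$ lies in $U(\tau_j)$ for at most $k$ indices $j$.
\end{enumerate}
Every regular loss of dimension $m$ likewise has a common minimizer for $q$ targets satisfying (2). Hence $H(m)\ge1-k/q$.
\end{theorem}
\begin{proof} The argument is in Appendix~\ref{app:collision}. \end{proof}

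Choosing the least admissible $k$ gives a bound that is linear in $m$.

\begin{corollary}[Hallucination Probability Lower Bound]\label{cor:lower}
Let $c=(m-Nd+1)_+$. For a separated family with radius $R$ and any prime $q$ with $(3q+1)\rho\le R$,
\[
H(m)\ge 1-\frac cN-\frac1q .
\]
For the unrestricted family, $H(m)\ge1-c/N$.
\end{corollary}
\begin{proof} The argument is in Appendix~\ref{app:lower}. \end{proof}

\begin{remark}[Hints and Seeds]
The map in Theorem~\ref{thm:collision} may depend on all parameters of $\tau$, including the labels of the states. So the theorem applies to any layer of width $m$ through which a continuous network factors, however the network was trained, provided its input varies continuously with $\tau$. If a continuous estimator also reads one of $s$ random seeds, concatenating its $s$ versions gives the same bounds with $sm$ in place of $m$.
\end{remark}

\section{The Exact Cost of a Valid Answer}\label{sec:exact}

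\paragraph{Separated Latent States.}
The lower bound is attained at every rate of the form $1-1/r$.

\begin{theorem}[Exact Dimension Law]\label{thm:law}
Let $r\ge1$ be an integer, and let the family be separated with radius $R\ge7rN\rho$. Then
\[
H(m)\le1-\frac1r\quad\Longleftrightarrow\quad m\ge Nd-1+\Big\lceil\frac Nr\Big\rceil .
\]
When the right side holds, a quadratic loss on polynomial features has a decoder with hallucination probability at most $1-1/r$ on every target. This direction holds for every $R$.
\end{theorem}
\begin{proof} The argument is in Appendix~\ref{app:law}. \end{proof}

\begin{corollary}[The Transition Window]\label{cor:window}
Let $c=m-Nd+1$, and consider separated families with radius $R$. If $c\le0$, then $H(m)\to1$ as $R\to\infty$. If $c\ge N$, then $H(m)=0$. If $0<c<N$ and $r=\lceil N/c\rceil$, then
\[
1-\frac cN-O\Big(\frac\rho R\Big)\le H(m)\le1-\frac1r ,
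\]
with an absolute implied constant. If $r$ is prime and $R\ge(3r+1)\rho$, then $H(m)=1-1/r$.
\end{corollary}
\begin{proof} The argument is in Appendix~\ref{app:window}. \end{proof}

For example, take $N=100$, $d=1000$ and $R\to\infty$. The rate is $1$ at $m=99{,}999$ and $0.99$ at $m=100{,}000$. It is $0.9$ at $m=100{,}009$, still $0.5$ at $m=100{,}098$, and $0$ at $m=100{,}099$.

\paragraph{Unrestricted Latent States.}
The threshold $Nd$ does not depend on knowing where the categories lie.

\begin{theorem}[Threshold for Total Hallucination]\label{thm:threshold}
For the unrestricted family, $H(m)=1$ if and only if $m<Nd$. For $m\ge Nd$, a quadratic loss on exponential features attains a rate below one.
\end{theorem}
\begin{proof} The argument is in Appendix~\ref{app:threshold}. \end{proof}

In particular, if $N\ge2$, every regular loss that predicts in the output space $\R^d$ has worst-case rate one. This remains true if all states must have positive probability. Indeed, an absent state can take the mean and part of the weight of a present one, which changes neither the law of $A(X)$ nor $U(\tau)$.

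Above the threshold, states that can exchange places are harder to handle than separated ones.

\begin{theorem}[Rates above the Threshold]\label{thm:overlap}
Consider the unrestricted family and put $D=N(d+1)-1$.
\begin{enumerate}
\item If $r\ge1$ is an integer and $rm>(r+1)D$, a quadratic loss on polynomial features attains a rate of at most $1-1/r$.
\item Let $N$, $T$ and $r\ge2$ be powers of the same prime. If $d\ge2(r-1)T+rN+2$ and $m\le2(rN-1)T$, then $H(m)\ge1-1/r$. This holds already on targets with all weights $1/N$ and means pairwise at least $2\rho$ apart.
\end{enumerate}
\end{theorem}
\begin{proof} The argument is in Appendix~\ref{app:overlap}. \end{proof}

Take $N>r$ and $d=2(r-1)T+rN+2$ in part (2), and let $T\to\infty$. The two parts then give $H(m)=1-1/r$ throughout a nonempty range
\[
\Big(\frac{(r+1)N}{r}+o(1)\Big)d\ \le\ m\ \le\ \Big(\frac{rN-1}{r-1}-o(1)\Big)d .
\]
A quadratic loss is again optimal there. This range also shows that Theorem~\ref{thm:law} needs its separation hypothesis.

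\section{Conclusion}

Among regular losses and continuous estimators, the dimension of the estimate controls worst-case hallucination. Below $Nd$, no loss and no decoder gives a guarantee that is uniform in the means. For separated states, success probability $1/r$ costs exactly $Nd-1+\lceil N/r\rceil$ dimensions, and conditional means of features achieve this cost.

\paragraph{Limitations.}
The bounds are worst-case. The hard targets depend on the estimator and may be rare in a given data set. The constructions assume exact population minimizers, and we do not control their numerical conditioning. In Corollary~\ref{cor:window}, the two bounds on the rate do not meet when $c\nmid N$ and $\lceil N/c\rceil$ is composite. For unrestricted means, we determine the rate above $Nd$ only in the stated ranges.

\paragraph{Implications and Future Work.}
A method that beats these bounds must leave the model. It can use a discontinuous estimate, such as an exact maximizer of the density, or it can draw enough randomness before the narrow layer. Randomness drawn afterwards is already part of the decoder. Two problems remain: to find the exact trade-off between input randomness and dimension, and to determine $H(m)$ for all parameters of the unrestricted family.

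\appendix
\section{Proofs of Main Text}\label{app}

\subsection{Proof of Theorem~\ref{thm:collision}}\label{app:collision}

We need one result from topology; see also \citet[Section 6.2]{matousek2003}.

\begin{lemma}[\citealp{dold1983}]\label{lem:dold}
Let a nontrivial finite group act freely on the sphere $S^{n-1}$, and freely and simplicially on a finite simplicial complex of dimension at most $n-2$. Then there is no continuous equivariant map from the sphere to the complex.
\end{lemma}

The next lemma passes from continuous estimators to losses. Call a tuple of targets \emph{$k$-thin} if no point lies in more than $k$ of their plausible sets, counted by index.

\begin{lemma}\label{lem:loss}
Let $\cK\subseteq\cT$ be compact. Suppose every continuous estimator of dimension $m$ is constant on some $k$-thin tuple in $\cK^n$. Then every regular loss of dimension $m$ has a common minimizer on such a tuple, and $H(m)\ge1-k/n$.
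\end{lemma}

\begin{proof}
The growth condition shows that minimizers exist and are bounded over compact sets of targets. By continuity of $\ell$, limits of minimizers are minimizers. So a unique minimizer is a continuous estimator, and the hypothesis applies.

In the convex case, $\ell(u,\tau)+|u|^2/s$ has a unique minimizer for each integer $s\ge1$. The first case gives a $k$-thin tuple $(\tau_j^s)_j\in\cK^n$ with a common minimizer $u_s$ of this perturbed risk. For a fixed $u_0\in\mathcal U$,
\[
\ell(u_s,\tau^s_1)\le\max_{\tau\in\cK}\ell(u_0,\tau)+|u_0|^2,
\]
so $(u_s)$ is bounded. Along a subsequence, $u_s\to u$ and $\tau_j^s\to\tau_j$, and $u$ minimizes every $\ell(\cdot,\tau_j)$. For fixed $y$, the condition $y\in U(\tau)$ is open in $\tau$. Hence the limit tuple is $k$-thin.

For a common estimate $u$ of a $k$-thin tuple, every decoder satisfies $\sum_j G(u)(U(\tau_j))\le k$. Some $\tau_j$ therefore has hallucination probability at least $1-k/n$.
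\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collision}]
By Lemma~\ref{lem:loss}, it suffices to treat a continuous map $F$. Let $o_1,\dots,o_N$ be the centers of the given balls. We index the $q$ targets by $\Z_q$.

\medskip\noindent\textbf{Step 1: A sphere of configurations.}
Let $V$ be the space of tuples $z=(z_j)_{j\in\Z_q}$ in $\R^{d+1}$ with $\sum_jz_j=0$. Write $z_j=(x_j,h_j)$, with position $x_j\in\R^d$ and height $h_j\in\R$. The diameter $\|z\|=\max_{j,l}|z_j-z_l|$ is a norm on $V$, and $|z_j|\le\|z\|$. Put
\[
\Sigma=\Big\{(z^1,\dots,z^N)\in V^N:\ \max_i\|z^i\|=3q\rho\Big\}.
\]
This is a sphere of dimension $n-1$, where $n=N(q-1)(d+1)$. The group $\Z_q$ acts by shifting the index $j$ in all $z^i$ at once. The action is free because $q$ is prime and no nonzero element of $V$ is constant in $j$.

\medskip\noindent\textbf{Step 2: A test for crowding.}
For $z\in V$ and $s\ge0$, join $j$ and $l$ when $|z_j-z_l|\le s$. Let $\pi_s(z)$ be the partition of $\Z_q$ into the components of this graph. Let $\cQ$ be the set of partitions that have at least two blocks and have a block of size greater than $k$, ordered by refinement. Define $\lambda(z)\in[0,\infty)^{\cQ}$ by
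\[
\lambda_\pi(z)=\text{Lebesgue measure of }\{s\ge0:\pi_s(z)=\pi\}.
\]
These numbers are finite, since $\pi_s(z)$ has one block for $s\ge\|z\|$. If all pairwise distances change by at most $\varepsilon$, the graph changes only for $s$ in a set of measure at most $\binom q2\varepsilon$. So $\lambda$ is continuous. It is equivariant, and the support of $\lambda(z)$ is a chain in $\cQ$. We claim:
\begin{enumerate}
\item[(a)] If $\lambda(z)=0$ and $\|z\|>3(q-1)\rho$, all blocks of $\pi_{3\rho}(z)$ have size at most $k$.
\end{enumerate}
Indeed, $\pi_{3\rho}(z)$ has at least two blocks, since a connected graph would give $\|z\|\le3(q-1)\rho$. It equals $\pi_s(z)$ for all $s$ slightly above $3\rho$. As $\lambda(z)=0$, it is not in $\cQ$, which proves (a).

Let $K$ be the simplicial complex of chains in $\cQ$, which may be empty. A partition in $\cQ$ has between $2$ and $q-k$ blocks. So each simplex of $K$ has at most $q-k-1$ vertices. The action of $\Z_q$ on $K$ is free. Otherwise some chain is invariant, and hence so is each partition in it. But a translation-invariant partition of $\Z_q$ consists of the cosets of a subgroup, and neither such partition lies in $\cQ$.

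\medskip\noindent\textbf{Step 3: From heights to weights.}
We give a point weight zero when another point has a nearby position and a much greater height. For $z\in V$, set
\[
w_j(z)=\big(\|z\|-3(q-1)\rho\big)_+\prod_{l\in\Z_q}\Big[\big(|x_j-x_l|-2\rho\big)_++\big(\rho+h_j-h_l\big)_+\Big].
\]
The map $w$ is continuous and equivariant. It has two further properties.
\begin{enumerate}
\item[(b)] If $\|z\|=3q\rho$, then $w_j(z)>0$ for some $j$.
\item[(c)] If $\lambda(z)=0$ and $y\in\R^d$, at most $k$ indices $j$ satisfy both $w_j(z)>0$ and $|x_j-y|<\rho$.
\end{enumerate}
For (b), take $j$ with the largest height. For (c), suppose there is such an index. Then $\|z\|>3(q-1)\rho$, so (a) applies. Any two such indices $j,l$ have $|x_j-x_l|<2\rho$. Positivity of both weights then forces $|h_j-h_l|<\rho$, so $|z_j-z_l|<3\rho$. Thus all these indices lie in one block of $\pi_{3\rho}(z)$, and (c) follows.

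\medskip\noindent\textbf{Step 4: A test for equal estimates.}
At a point of $\Sigma$, put $M_j=\sum_iw_j(z^i)$. When $M_j>0$, define the target $\tau_j$ by
\[
p_i=\frac{w_j(z^i)}{M_j},\qquad \mu_i=o_i+x^i_j\qquad(i\in[N]).
\]
Here $|\mu_i-o_i|\le3q\rho$. Set $\Phi_j=(M_j,M_jF(\tau_j))\in\R^{m+1}$, with $\Phi_j=0$ when $M_j=0$. The targets lie in a fixed compact set, on which $F$ is bounded, so $\Phi_j$ is continuous. Let
\[
g=\Big(\Phi_j-\frac1q\sum_l\Phi_l\Big)_{j\in\Z_q}.
\]
This is an equivariant map from $\Sigma$ to the space $W$ of $q$-tuples in $\R^{m+1}$ with sum zero. We have $\dim W=(q-1)(m+1)$. The unit sphere $S(W)$ is equivariantly homeomorphic to the join of $m+1$ copies of the boundary of the simplex on $\Z_q$, and the action on it is free.

\medskip\noindent\textbf{Step 5: All tests vanish together.}
Suppose $(g,\lambda(z^1),\dots,\lambda(z^N))$ never vanishes on $\Sigma$. Dividing by $|g|+\sum_{i,\pi}\lambda_\pi(z^i)$ gives an equivariant map from $\Sigma$ to the join of $S(W)$ and $N$ copies of $K$. The action on this join is free. By \eqref{eq:cond}, its dimension is at most
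\begin{align*}
(q-1)(m+1)+N(q-k-1)-1&=n-1+(q-1)(m-Nd+1)-Nk\\
&\le n-2 .
\end{align*}
This contradicts Lemma~\ref{lem:dold}.

Take a point of $\Sigma$ where all tests vanish. Since $g=0$, the masses $M_j$ are equal. They are positive by (b). Hence every $\tau_j$ is defined, and all values $F(\tau_j)$ agree.

Finally, let $y\in U(\tau_j)$. Then some state $i$ has $w_j(z^i)>0$ and $|y-o_i-x^i_j|<\rho$. In particular $|y-o_i|<(3q+1)\rho$. The balls are disjoint, so $y$ determines $i$. Applying (c) to $z^i$ and $y-o_i$ shows that at most $k$ indices $j$ are possible.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lower}}\label{app:lower}

\begin{proof}
There is nothing to prove if $c\ge N$. Otherwise take $k=\lfloor(q-1)c/N\rfloor+1$. Then $1\le k<q$, condition \eqref{eq:cond} holds, and $k/q\le c/N+1/q$. Apply Theorem~\ref{thm:collision}. In the unrestricted family every prime is allowed, so let $q\to\infty$.
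\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

Say that a finite list $\Lambda\subset\R^d$ \emph{serves} $\tau$ if it meets $U(\tau)$. If each fiber of $F$ is served by one list of at most $r$ points, a uniform choice from that list hallucinates with probability at most $1-1/r$.

We also use the following fact. For each polynomial $\psi$ there is a polynomial $\phi$ with
\begin{equation}\label{eq:deconv}
\E_{Y\sim\mathcal N(\mu,I_d)}\phi(Y)=\psi(\mu)\qquad\text{for all }\mu .
\end{equation}
Indeed, Gaussian smoothing changes a polynomial only by terms of lower degree, so it is invertible on polynomials.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\textbf{Necessity.}
Suppose $m<Nd-1+\lceil N/r\rceil$, and let $c=(m-Nd+1)_+$. Then $rc\le N-1$. By Bertrand's postulate there is a prime $q$ with $rN<q\le2rN$, and then $(3q+1)\rho\le R$. Corollary~\ref{cor:lower} gives
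\[
1-H(m)\le\frac1r-\frac1{rN}+\frac1q<\frac1r .
\]

\medskip\noindent\textbf{Sufficiency.}
By padding with zeros, we may assume $m=Nd-1+\lceil N/r\rceil$. Split $[N]$ into $\lceil N/r\rceil$ groups of size at most $r$, and fix $M>(\log r)/\rho$. Write $\mu_i=(\mu_i',\mu_i'')\in\R^{d-1}\times\R$. Let $F_0(\tau)$ consist of
\[
p_i\quad(i<N),\qquad p_i\mu_i'\quad(i\in[N]),\qquad v_B=\sum_{i\in B}p_ie^{M\mu_i''}\quad(B\text{ a group}).
\]
These are $(N-1)+N(d-1)+\lceil N/r\rceil=m$ numbers.

From $F_0(\tau)$ we recover $p$, and also $\mu_i'$ whenever $p_i>0$. Take the first group $B$ with $v_B>0$ and list the points
\[
y_i=\big(\mu_i',\ M^{-1}\log(v_B/p_i)\big),\qquad i\in B,\ p_i>0 .
\]
If $i$ gives the largest term of $v_B$, then $1\le v_B/(p_ie^{M\mu_i''})\le r$. Thus $|y_i-\mu_i|\le(\log r)/M<\rho$. So each nonempty fiber $F_0^{-1}(u)$ is served by a list $\Lambda_u$ of at most $r$ points.

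It remains to obtain this property from a loss that does not observe $Z$. The targets not served by $\Lambda_u$ form a compact set. Its image under $F_0$ is compact and omits $u$. Let $O_u$ be the complement of that image. The open sets $O_u$ cover the compact set $F_0(\cT)$, so the cover has a Lebesgue number $\eta>0$. Consequently, any set of targets whose image under $F_0$ has diameter less than $\eta$ is served by a single list.

Since the $\Omega_i$ are disjoint and compact, $F_0(\tau)=\sum_ip_i\psi_0(\mu_i)$ for a continuous map $\psi_0:\bigcup_i\Omega_i\to\R^m$. Choose a polynomial map $\psi$ within $\eta/3$ of $\psi_0$ on this union, and choose $\phi$ by \eqref{eq:deconv}. The loss $|u-\phi(y)|^2$ has minimizer $F(\tau)=\sum_ip_i\psi(\mu_i)$, which is within $\eta/3$ of $F_0(\tau)$. The image under $F_0$ of a fiber of $F$ has diameter at most $2\eta/3$. Hence that fiber is served by a list of at most $r$ points.
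\end{proof}

\subsection{Proof of Corollary~\ref{cor:window}}\label{app:window}

\begin{proof}
If $c\ge1$ and $r=\lceil N/c\rceil$, then $\lceil N/r\rceil\le c$. The sufficiency part of Theorem~\ref{thm:law} gives the upper bounds, including $H(m)=0$ for $c\ge N$. For $R\ge7\rho$, Bertrand's postulate gives a prime with $(3q+1)\rho\le R$ and $1/q=O(\rho/R)$, so Corollary~\ref{cor:lower} gives the lower bounds. For smaller $R$ the displayed lower bound is trivial. If $r$ is prime, apply Theorem~\ref{thm:collision} with $q=r$ and $k=1$, noting that $(r-1)c<N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
Corollary~\ref{cor:lower} gives $H(m)=1$ for $m<Nd$. It remains to treat $m=Nd$. For $0\le j\le m$, let $\theta_j=(j,j^2,\dots,j^d)$. Any $d+1$ of these points are affinely independent. For $M>0$ and $j\in[m]$, take the features
\[
\phi_j(y)=\exp\big(M\langle\theta_j,y\rangle-M^2|\theta_j|^2/2\big).
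\]
The minimizer of the quadratic feature loss has coordinates $u_j=\sum_ip_ie^{M\langle\theta_j,\mu_i\rangle}$. The same formula holds for $j=0$ with $u_0=1$.

For each $J\subseteq\{0,\dots,m\}$ of size $d+1$, the decoder solves
\[
b_J+\langle\theta_j,y_J\rangle=M^{-1}\log u_j\qquad(j\in J)
\]
for $(b_J,y_J)\in\R\times\R^d$. Assign each of the $Nd+1$ indices $j$ to a state that gives the largest term of $u_j$. Some state $i$, necessarily with $p_i>0$, receives at least $d+1$ indices. Let $J$ consist of $d+1$ of them. For $j\in J$,
\[
0\le M^{-1}\log u_j-M^{-1}\log p_i-\langle\theta_j,\mu_i\rangle\le M^{-1}\log N .
\]
Therefore $|y_J-\mu_i|\le C(\log N)/M$, where $C$ depends only on the $\theta_j$. For large $M$ this is less than $\rho$, uniformly over all targets. A uniformly chosen $y_J$ is then plausible with probability at least $\binom{Nd+1}{d+1}^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overlap}}\label{app:overlap}

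\begin{proof}[Proof of part (1)]
Let $\nu_\tau$ be the measure that places weight $p_i$ at $\mu_i$ for each $i$. Let $\psi:\R^d\to\R^n$ list all monomials of degree less than $(r+1)N$, and write $\psi(\nu)=\int\psi\,d\nu$. By polynomial interpolation, $\psi(\nu)\ne0$ for each nonzero signed measure with at most $(r+1)N$ atoms. So $\nu_{\tau_0},\dots,\nu_{\tau_r}$ are linearly independent exactly when their images under $\psi$ are.

Consider the tuples $(\Theta,\tau_0,\dots,\tau_r)$, with $\Theta\in\R^{m\times n}$, for which these images are independent and all $\Theta\psi(\nu_{\tau_j})$ are equal. They form a semialgebraic set. For fixed targets, the equalities impose $rm$ independent linear conditions on $\Theta$. The set thus has dimension at most $(r+1)D+mn-rm<mn$. Choose $\Theta$ outside its projection. By \eqref{eq:deconv}, $F(\tau)=\Theta\psi(\nu_\tau)$ minimizes a quadratic loss on polynomial features.

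The measures $\nu_\tau$ in one fiber of $F$ span a space of dimension at most $r$. The functionals $\nu\mapsto\nu(\{y\})$ separate its elements, so at most $r$ of them form a basis of its dual. Every measure in the fiber is nonzero, and hence has an atom at one of the corresponding points $y$. These points serve the fiber.
\end{proof}

\begin{proof}[Proof of part (2)]
Write $N=q^a$ and $r=q^b$ with $q$ prime. Let $\Gamma=\Gamma_0\times\Gamma_1$, where $\Gamma_0=\Z_q^a$ and $\Gamma_1=\Z_q^b$. Set
\[
e_0=(r-1)T+1,\qquad t=\lceil(rN-1)/2\rceil,\qquad e=e_0+t,\qquad m_0=(rN-1)T .
\]
The hypotheses let us regard $\C^e\subseteq\R^d$ and $\R^m\subseteq\C^{m_0}$. Let $F$ be a continuous estimator.

\medskip\noindent\textbf{Step 1: Configurations.}
The characters of $\Gamma$ form an $\F_q$-vector space $\Gamma^*=\Gamma_0^*\oplus\Gamma_1^*$. Choose complete flags $0=E_0\subset\dots\subset E_a=\Gamma_0^*$ and $0=B_0\subset\dots\subset B_b=\Gamma_1^*$, and put $E_{a+i}=E_a\oplus B_i$. Let $V_i$ be the space of functions $\Gamma\to\C^e$ whose Fourier expansion uses only characters in $E_i\setminus E_{i-1}$. Translation gives an action of $\Gamma$ on the product of unit spheres
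\[
Y=S(V_1)\times\dots\times S(V_{a+b}).
\]
Identify a point of $Y$ with the sum $x=\sum_ix_i:\Gamma\to\C^e$. No $\gamma\ne0$ fixes $x$. To see this, take the first $i$ for which some character in $E_i$ is nontrivial on $\gamma$. Then all characters in $E_i\setminus E_{i-1}$ are nontrivial on $\gamma$, so $\gamma$ moves $x_i$.

Let $Y_0\subseteq Y$ be the compact set on which $g\mapsto|x(g+\gamma)-x(g)|^2$ is constant for every $\gamma\ne0$. These constants are positive, since $\gamma$ moves $x$. So there is $\kappa>0$, independent of $F$, such that the $rN$ points $\kappa x(g)$ are pairwise at least $2\rho$ apart for all $x\in Y_0$.

Each of the $r$ cosets of $\Gamma_0$ gives a target with equal weights and means $\kappa x(g)$, for $g$ in that coset. The order of the means does not affect $F$. For $x\in Y_0$, these $r$ targets are $1$-thin. By Lemma~\ref{lem:loss}, it suffices to find $x\in Y_0$ at which their estimates agree.

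\medskip\noindent\textbf{Step 2: The Euler class.}
Subtract the average from each of the $rN-1$ squared distance functions on $\Gamma$, and from the function of estimates on $\Gamma/\Gamma_0$. Pair up the real functions to form complex ones. This gives an equivariant map
\[
Y\longrightarrow\Big(\bigoplus_{\chi\in\Gamma^*\setminus0}\chi\Big)^{\oplus t}\oplus\Big(\bigoplus_{\beta\in\Gamma_1^*\setminus0}\beta\Big)^{\oplus m_0},
\]
whose zeros are the points we seek.

Identify each character with its first Chern class modulo $q$. Then $S=\Sym(\Gamma^*)$ is a polynomial subring of $H^*(B\Gamma;\F_q)$, and the latter is a free $S$-module with $1$ in a basis. Define
\[
f_i=\prod_{\chi\in E_i\setminus E_{i-1}}\chi,\qquad
\eta_i=\prod_{\beta\in B_i\setminus B_{i-1}}\beta,\qquad
\eta=\eta_1\cdots\eta_b .
\]
In a basis adapted to the flag, $f_i$ involves only the first $i$ variables and is monic, up to sign, in the last of them. Hence $S$ is free over the polynomial ring $\F_q[f_1,\dots,f_{a+b}]$. Likewise, $\Sym(\Gamma_0^*)$ is free over $\F_q[f_1,\dots,f_a]$, and $\Sym(\Gamma_1^*)$ is free over $\F_q[\eta_1,\dots,\eta_b]$.

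The Euler class of $V_i$ is $f_i^e$, and these classes form a regular sequence. Successive Gysin sequences give
\[
H^*_\Gamma(Y;\F_q)=H^*(B\Gamma;\F_q)/(f_1^e,\dots,f_{a+b}^e).
\]
Suppose the map has no zero. Then the Euler class $\eta^{m_0}\prod_if_i^t$ of its target vanishes in this ring. By freeness, the ideal membership holds in $S$, and we may cancel $\prod_if_i^t$ to obtain
\begin{equation}\label{eq:member}
\eta^{m_0}\in(f_1^{e_0},\dots,f_{a+b}^{e_0})\subseteq S .
\end{equation}

\medskip\noindent\textbf{Step 3: The class does not vanish.}
Let $P_i(\xi)=\prod_{\chi\in E_i}(\xi+\chi)$. We use the identity $\prod_{s\in\F_q}(u+sv)=u^q-v^{q-1}u$. By induction, $P_i$ is $\F_q$-linear in $\xi$ and
\[
P_0=\xi,\qquad P_i=P_{i-1}^q+f_iP_{i-1}.
\]
Thus $P:=P_a$ is congruent to $\xi^N$ modulo $(f_1,\dots,f_a)$, and its term of lowest degree in $\xi$ is $f_1\cdots f_a\,\xi$. Also
\[
f_{a+i}=\prod_{\beta\in B_i\setminus B_{i-1}}P(\beta).
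\]

Put $Q=rT=e_0+T-1$. Multiply \eqref{eq:member} by $(f_{a+1}\cdots f_{a+b})^{T-1}$. This shows that
\[
\omega=\eta^{m_0}\prod_{\beta\in\Gamma_1^*\setminus0}P(\beta)^{T-1}
\]
lies in the ideal $J=(f_1^{e_0},\dots,f_a^{e_0},f_{a+1}^Q,\dots,f_{a+b}^Q)$. Since $Q\ge e_0$ is a power of $q$, we have $P(\beta)^Q\equiv\beta^{NQ}$ modulo $(f_1^{e_0},\dots,f_a^{e_0})$. Therefore
\[
S/J=\frac{\Sym(\Gamma_0^*)}{(f_1^{e_0},\dots,f_a^{e_0})}\otimes\frac{\Sym(\Gamma_1^*)}{(\eta_1^{NQ},\dots,\eta_b^{NQ})}.
\]
Grade this ring by degree in the second factor. The lowest component of $\omega$ is
\[
(f_1\cdots f_a)^{(r-1)(T-1)}\otimes(\eta_1\cdots\eta_b)^{m_0+T-1}.
\]
Here $(r-1)(T-1)<e_0$ and $m_0+T-1=NQ-1$. By the freeness statements in Step 2, both factors are nonzero. So $\omega\notin J$, a contradiction.
\end{proof}

\end{document}
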